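# A density criterion for radial orientation selectivity: Excitatory and bilobed cells at every eccentricity in a layered network

Claude

*Autonomous unpublished manuscript*

## Abstract

Davey, Grayden and Burkitt (2018) proposed, on numerical evidence, that a cell density that changes with eccentricity makes third-layer cells of Linsker's Hebbian network prefer the radial orientation. In this paper we determine which density profiles have this effect. We consider the continuum network with Gaussian arbors of fixed radii, and write the first-layer density at eccentricity $r$ as $\exp\ell(r^2)$.

We prove that the leading eigenfunction of the covariance operator responds best to radial bars, for all eccentricities, arbor radii and bar widths, if and only if $\ell$ is convex. For strictly convex $\ell$, the tuning curve falls strictly from the radial to the tangential orientation. It also does so for excitatory weights grown from uniform values by a weight-dependent learning rule with arbitrary homeostatic constants. For densities that are mixtures of centred Gaussians, including Watson's formula for human ganglion cells, radial gratings give the largest response at every spatial frequency.

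Bilobed cells obey the reverse law. The eigenfunction whose two lobes meet along the radial line is second in the spectrum when $\ell$ is strictly concave. When $\ell$ is strictly convex it is not second, and no homeostatic constant makes it lead. None of these statements requires a small parameter.

## 1 Introduction

Receptive fields acquire structure before an animal sees. Linsker (1986) showed how this can happen in a layered network driven by noise. Overlapping arbors correlate the activity of neighbouring cells, and Hebbian plasticity converts these correlations into patterns of synaptic weights.

The analysis of this network has centred on the eigenfunctions of its learning equation. MacKay and Miller (1990) identified the leading ones and described how homeostasis reorders them. Wimbauer et al. (1998) derived Cartesian eigenfunctions in a study of orientation maps. Feng et al. (1994) gave conditions for a prescribed saturated pattern to be an attractor. In these studies no point of the retina is distinguished, so no direction is radial.

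Real visual systems do favour the orientation that points towards the fovea (Leventhal, 1983; Sasaki et al., 2006). Nonuniform sampling of the visual field is also known to distort receptive fields (Motter, 2009). Davey et al. (2018) suggested that the variation of cell density with eccentricity is enough to produce a radial preference through learning. They represented this variation by an arbor radius proportional to eccentricity, derived the resulting covariance, and computed the leading eigenfunction numerically for three cells. The density itself does not enter their covariance. Their work leaves open whether a density gradient produces a radial preference, and which property of the gradient would be responsible.

We put the density into the covariance and answer both questions. A decreasing density is not sufficient. What matters is the convexity of its logarithm as a function of *squared* eccentricity. Convexity is necessary and sufficient for excitatory cells to be radially tuned at all positions and scales. Strict concavity instead makes the radial bilobed cell the dominant sign-changing eigenfunction.

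The tuning result follows the strategy of Brascamp and Lieb (1976), who obtained the shape of a ground state from a class of functions closed under products and Gaussian convolution. Our class consists of the functions that are log-convex along a family of circles. Its closure under convolution uses a dimension-raising identity of the kind studied by Beatson and zu Castell (2015).

For the bilobed cells, we identify the learning operator with the transfer operator of a two-component ferromagnet, in which eccentricity is the external field. We use the sign and modulus decomposition of Kunz et al. (1976), reviewed by Benassi et al. (2016), and a Ward identity (cf. Aizenman and Simon, 1980). Correlation inequalities of this type are classical for plane rotors (see also Dunlop, 1976). Here they are needed for both signs of the curvature of $\ell$, and must be turned into strict inequalities between eigenvalues.

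Section 2 defines the network. Section 3 orders its eigenfunctions, first without and then with homeostasis. Section 4 gives the criterion for radial tuning. The proofs are in the appendices.

## 2 Methods

### 2.1 Network specification

Layers $A$, $B$ and $C$ are copies of the plane, with points $\mathbf x=(x,y)$ and the fovea at the origin. We study a layer $C$ neuron at $\mathbf p=(p,0)$, where $p>0$. The line $y=0$ is its *meridian*. The words *even* and *odd* refer to the reflection $y\mapsto-y$.

The arbors from $A$ to $B$ and from $B$ to $C$ are

$$
g(\mathbf x)=\frac{e^{-|\mathbf x|^2/2s}}{2\pi s},\qquad
\rho(\mathbf x)=\frac{e^{-|\mathbf x-\mathbf p|^2/2\tau}}{2\pi\tau}. \tag{1}
$$

In the notation of Davey et al. (2018), $2s=(\sigma^{AB})^2$ and $2\tau=(\sigma^{BC})^2$. We write $Gf=g*f$. Layer $A$ has cell density

$$
n(\mathbf x)=e^{\ell(|\mathbf x|^2)},\qquad
\ell\in C[0,\infty)\cap C^2(0,\infty),\qquad
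\limsup_{R\to\infty}\ell(R)/R\le0. \tag{2}
$$

These assumptions hold throughout. If $\ell$ is convex, they force it to be nonincreasing, so $n$ is bounded.

A layer $A$ neuron at $\mathbf z$ connects to a layer $B$ neuron at $\mathbf x$ with probability proportional to $g(\mathbf x-\mathbf z)$. These connections have equal, fixed weights, and layer $A$ neurons fire independently. The covariance in layer $B$ is therefore proportional to the expected number of shared inputs,

$$
Q(\mathbf x,\mathbf x')=\int g(\mathbf x-\mathbf z)\,g(\mathbf x'-\mathbf z)\,n(\mathbf z)\,d\mathbf z. \tag{3}
$$

### 2.2 Neuron model

Neurons are linear. If the layer $C$ neuron has weights $w$, its *synaptic profile* in layer $B$ and its *receptive field* in layer $A$ are

$$
W=\rho w,\qquad F=n\,GW. \tag{4}
$$

Let $\alpha$ be the angle between the meridian and a bar, or the stripes of a grating. Thus $\alpha=0$ is radial and $\alpha=\pi/2$ is tangential. For $f=F$ or $f=W$, the peak response to a long moving bar of half-width $b>0$ is

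$$
T_f(\alpha)=\max_{d\in\mathbb R}\int_{|y\cos\alpha-x\sin\alpha-d|\le b}f(\mathbf x)\,d\mathbf x. \tag{5}
$$

The response amplitude for a drifting grating of spatial frequency $k>0$ is

$$
\Gamma_f(\alpha)=\Big|\int f(\mathbf x)\,e^{ik(y\cos\alpha-x\sin\alpha)}\,d\mathbf x\Big|. \tag{6}
$$

For even $f$, both curves are determined by their values on $[0,\pi/2]$.

### 2.3 Learning dynamics

Within the weight bounds, Linsker's rule is

$$
\partial_tw=k_1+k_2\bar w+Kw,\qquad \bar w=\int\rho w,\qquad Kw=G\big(nG(\rho w)\big)=GF. \tag{7}
$$

The operator $K$ is compact, self-adjoint and positive definite on $L^2(\rho)$. We write $K_{k_2}w=Kw+k_2\bar w$. For $k_2\ge0$ its kernel is positive, so its leading eigenvalue is simple and has a positive eigenfunction. For $k_2=0$ this eigenfunction is also the weight pattern selected by the rule of Oja (1982).

The continuum eigenvalue problem of Davey et al. (2018) carries an additional factor $\rho(\mathbf x)$. Dividing the weights by $\rho$ removes this factor and halves $\tau$, so our spectral results cover that form too.

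To follow excitatory synapses under arbitrary homeostasis, we also consider a variant of Eq. (7) in which each weight changes in proportion to its size:

$$
\partial_tw=w\,\big(k_1+k_2\bar w+Kw-k_3\log w\big),\qquad k_3\ge0. \tag{8}
$$

For bounded $n$, this is a locally Lipschitz equation for $\log w$ in the space of bounded continuous functions.

By *learned excitatory weights* we mean either of the following:

- **(E1)** the positive leading eigenfunction of $K_{k_2}$, for any $k_2\ge0$;
- **(E2)** for bounded $n$, the solution of Eq. (8) from a positive constant, at any time $t>0$ in its interval of existence, for any real $k_1,k_2$.

## 3 Ordering of the eigenfunctions of the learning equation

### 3.1 Eigenfunctions of the simplified learning equation

First set $k_2=0$. Let $\lambda_1>\lambda_e$ be the two largest eigenvalues of $K$ on even functions, and let $\lambda_o$ be the largest on odd functions.

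If a nonzero odd function is nonnegative for $y>0$, its image under $G$ is positive there. By the Perron–Frobenius theorem, $\lambda_o$ is simple among odd functions, and both its eigenfunction and its receptive field have the sign of $y$. We call this the *radial bilobed cell*. Its best stimulus of bounded contrast is an edge along the meridian, and it does not respond to tangential bars or gratings.

For uniform density, $\lambda_e=\lambda_o$, since a bilobed cell can be rotated freely. The curvature of $\ell$ decides how this degeneracy is broken.

**Theorem 1.** *For all $p,s,\tau>0$,*

$$
\lambda_e>\lambda_o\ \text{ if $\ell$ is strictly convex},\qquad
\lambda_o>\lambda_e\ \text{ if $\ell$ is strictly concave}.
$$

The proof is in Appendix A.1.

### 3.2 Eigenfunctions of the full learning equation

Homeostasis acts only on even functions. Its effect can be determined without assuming that $k_2$ is small (Appendix A.2).

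**Theorem 2.** *Let $p,s,\tau>0$.*

*(a) If $\ell$ is strictly convex, then for every real $k_2$ every leading eigenfunction of $K_{k_2}$ is even. The radial bilobed cell never leads.*

*(b) Suppose $\ell$ is strictly concave. Put $D=\langle1,(K-\lambda_o)^{-1}1\rangle_{L^2(\rho)}$, with the inverse taken on even functions. The radial bilobed cell is the unique leading eigenfunction of $K_{k_2}$, up to scale, if and only if $D>0$ and $k_2<-1/D$.*

*(c) If $e^{\ell(R)}$ is itself strictly concave in $R$, then for fixed $p$ and $s$ we have $D>0$ for all sufficiently small $\tau$.*

The concave case arises from a second natural wiring rule. Give every layer $B$ neuron the same number of synapses, place them with density $g$, and drive each by the nearest layer $A$ neuron. If layer $A$ has density $n_0$, the number of synapses that one of its neurons drives is proportional to $g/n_0$. In the continuum limit, Eq. (3) then holds with $n=1/n_0$, which reverses the sign of $\ell$. For example, $n_0=(1+r/r_0)^{-2}$ then satisfies the hypothesis of part (c).

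## 4 Emergence of radial orientation selectivity

We return to the wiring of Section 2.1. The main result is proved in Appendices B and C.

**Theorem 3.** *For a density satisfying Eq. (2), the following are equivalent.*

1. *The function $\ell$ is convex.*
2. *For all $p,s,\tau,b>0$ and all learned excitatory weights, $T_F$ and $T_W$ are nonincreasing on $[0,\pi/2]$.*
3. *For all $p,s,\tau,b>0$, the leading eigenfunction of $K$ satisfies $T_F(0)\ge T_F(\pi/2)$.*

*If $\ell$ is strictly convex, the curves in statement 2 are strictly decreasing.*

Before learning, $W$ is a multiple of $\rho$ and its tuning curve is flat. The strict preference of $W$ is therefore created by plasticity. The field $F$ also inherits a bias directly from the density: the proofs show that the conclusions for $F$ hold for uniform weights as well.

A stronger hypothesis controls each spatial frequency separately (Appendix D).

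**Theorem 4.** *Suppose that*

$$
n(\mathbf x)=\int_{[0,\infty)}e^{-a|\mathbf x|^2}\,d\nu(a) \tag{9}
$$

*for a finite positive measure $\nu$. For all $p,s,\tau,k>0$, all $\alpha$ and all learned excitatory weights, $\Gamma_F(\alpha)\le\Gamma_F(0)$ and $\Gamma_W(\alpha)\le\Gamma_W(0)$. If $\nu$ has infinite support, the inequality for $F$ is strict for $0<\alpha\le\pi/2$.*

Watson (2014) describes the density of human ganglion cell receptive fields along each principal meridian by a multiple of

$$
\omega\,(1+r/r_2)^{-2}+(1-\omega)\,e^{-r/r_e},\qquad 0<\omega<1. \tag{10}
$$

Take this as an isotropic density. It is a positive mixture of exponentials, and

$$
e^{-tr}=\frac{t}{2\sqrt\pi}\int_0^\infty a^{-3/2}e^{-t^2/4a}e^{-ar^2}\,da.
$$

Hence it has the form (9) with infinite support, and $\ell$ is strictly convex by Hölder's inequality. The strict conclusions of Theorems 3 and 4 apply to it at every eccentricity.

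By contrast, the decreasing density $1/(1+r^4)$ has $\ell''(R)<0$ for $R<1$. Appendix C.3 shows that cells with $p<1$ and sufficiently small equal arbors then respond more to tangential than to radial bars of comparable width.

The sufficiency arguments extend to deeper networks and to a family of arbors that widen with eccentricity.

**Corollary 5.** *Let any finite number of layers precede layer $C$, each with its own density of the form (2). Let each fixed projection between them have either a Gaussian profile or the profile*

$$
\big(\sigma_0^2+\varepsilon^2|\mathbf x|^2+|\mathbf x-\mathbf z|^2\big)^{-\gamma},\qquad \sigma_0>0,\ \gamma>1, \tag{11}
$$

*whose radius is $(\sigma_0^2+\varepsilon^2|\mathbf x|^2)^{1/2}$. Multiply the arbor $\rho$ of the learned synapses by the density of the last of these layers. If every $\ell$ is convex, statement 2 of Theorem 3 holds. If every density has the form (9), the non-strict inequalities of Theorem 4 hold.*

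## 5 Discussion

For excitatory cells, the proposal that a density gradient produces radial selectivity is correct under an exact condition. The boundary case is the Gaussian density, which only shifts and rescales an isotropic receptive field. The retinal profile (10) lies strictly on the radial side.

The same condition works against radial bilobed cells. The model therefore links the cell type that carries the bias to the wiring rule. With a retinal density and fixed connection probabilities, excitatory cells are radially tuned and the radial bilobed cell never leads. With a fixed number of synapses per cell, the radial bilobed cell is the leading sign-changing eigenfunction of $K$.

The results have three limits. First, they give the direction of the bias but no lower bound on its size. For small equal arbors, Appendix C.3 shows that the relative bias is of order $s\,p^2\ell''(p^2)$. Second, we do not determine the saturated state reached when hard weight bounds and negative $k_2$ act together.

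Third, the theorems do not cover the normalised Gaussian arbors of radius $\varepsilon|\mathbf x|$ used by Davey et al. (2018). That mechanism differs from the density mechanism. With uniform density and uniform weights, its grating response is the modulus of the Fourier transform of $\rho(\mathbf x)e^{-\varepsilon^2k^2|\mathbf x|^2/4}$. This function is an isotropic Gaussian, so the tuning is exactly flat. Under the density (10), the same weights give a strict radial preference.

## Appendix

Call a function *polarised* if $f(x,y)\ge f(-x,y)$ for $x>0$, and *strictly polarised* if the inequality is strict. Pairing each point with its mirror image shows that $G$ preserves both properties. The arbor $\rho$ is strictly polarised.

## A Derivation of the eigenvalue ordering

### A.1 Simplified learning equation

Put $\varsigma=1$ if $\ell$ is strictly convex and $\varsigma=-1$ if it is strictly concave. In this appendix, *increasing* means nondecreasing in each coordinate.

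**The spin chain.** Write $K=B^*B$, where $Bw=\sqrt n\,G(\rho w)\in L^2(\mathbb R^2)$. The operator $BB^*$ has the same nonzero eigenvalues as $K$ in each parity. Its kernel is $\sqrt{n(\mathbf z)}M(\mathbf z,\mathbf z')\sqrt{n(\mathbf z')}$, where a Gaussian integral gives, for $\mathbf z=(x,y)$,

$$
M(\mathbf z,\mathbf z')=C\exp\Big(-a|\mathbf z|^2-a|\mathbf z'|^2+J\,\mathbf z\cdot\mathbf z'+\tfrac h2(x+x')\Big),
$$

$$
2a=\frac{s+\tau}{s(s+2\tau)},\qquad J=\frac{\tau}{s(s+2\tau)},\qquad h=\frac{2p}{s+2\tau}.
$$

Let $S=BB^*/\lambda_1$. Since $2a>J$, Eq. (2) gives $0<S(\mathbf z,\mathbf z')\le Ce^{-\delta(|\mathbf z|^2+|\mathbf z'|^2)}$ for some $\delta>0$.

Let $\psi>0$ be the leading unit eigenfunction of $S$. Then $Pf=S(\psi f)/\psi$ is a reversible Markov operator with stationary law $\pi=\psi^2d\mathbf z$. Put $\mu_e=\lambda_e/\lambda_1$ and $\mu_o=\lambda_o/\lambda_1$, and let $\Pi$ project onto the even $\mu_e$-eigenspace of $P$. For even $f\in L^2(\pi)$, the spectral theorem gives

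$$
\mu_e^{-N}\big(P^Nf-\pi(f)\big)\to\Pi f,\qquad \mu_o^{-N}\,y\,P^Ny\to q. \tag{12}
$$

The limits are continuous and hold both in $L^2(\pi)$ and pointwise, because $f\mapsto yPf$ and $f\mapsto Pf(\mathbf z)$ are bounded. The leading odd eigenfunction has the sign of $y$. Thus $q$ is even, vanishes on the meridian, and is positive elsewhere.

Consider spins $\mathbf z_j=(x_j,y_j)$, $|j|\le L$, with joint density proportional to

$$
\prod_jn(\mathbf z_j)\prod_jM(\mathbf z_j,\mathbf z_{j+1}).
$$

This is a rotation-invariant weight multiplied by $\exp\sum_jh_jx_j$, where $h_j=h$ in the interior and $h_j=h/2$ at the ends. The functions $S^L\sqrt n$ converge pointwise and boundedly to a positive multiple of $\psi$. So, as $L\to\infty$, the density of any fixed set of spins converges pointwise, under a Gaussian bound, to that of the stationary chain with transition operator $P$.

**Monotonicity.** We use two standard results.

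- For Ising spins with nonnegative couplings and fields, products of spins have nonnegative means and pairwise nonnegative covariances. In particular, their means increase with each coupling and field (Griffiths, 1967; Kelly and Sherman, 1968).
- A positive density on a product of intervals is called MTP$_2$ if its logarithm is supermodular. Its marginal and conditional densities are then MTP$_2$, and increasing functions have nonnegative covariance. The conditional mean of an increasing function, given some coordinates, is increasing in them (Fortuin et al., 1971; Karlin and Rinott, 1980).

Put $\zeta=(|x|,\varsigma|y|)$, and let $\zeta_j$ be its value at site $j$. Let $\mathcal I$ consist of the functions $\phi_0(\zeta)+\phi_1(\zeta)\operatorname{sgn}x$, with $\phi_0,\phi_1$ nonnegative, increasing and polynomially bounded. It contains $x$ and $\operatorname{sgn}x$. Taking $\phi_0,\phi_1$ to be indicators of quadrants shows that its span is dense in the even part of $L^2(\pi)$.

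**Lemma A1.** *Let $X=f(\mathbf z_i)$ with $f\in\mathcal I$. Let $Y$ be another variable of this type, or $Y=\varsigma y_jy_k$. In the finite and stationary chains, $\mathrm E[X\mid\zeta_0]$ and $\mathrm E[Y\mid\zeta_0]$ are increasing, and*

$$
\operatorname{cov}(X,Y\mid\zeta_0)\ge0,\qquad\operatorname{cov}(X,Y)\ge0.
$$

*Proof.* Condition on all the $\zeta_j$. The signs of the $x_j$ form an Ising chain with couplings $J|x_j||x_{j+1}|$ and fields $h_j|x_j|$. The signs of the $y_j$ form an independent chain with couplings $J|y_j||y_{j+1}|$. By the Griffiths inequalities, $X$ and $Y$ have nonnegative conditional covariance, and their conditional means are increasing in the $\zeta_j$.

It remains to check that the law of the $\zeta_j$ is MTP$_2$. Up to factors in single coordinates, its density is $Z_xZ_y\prod_je^{\ell(x_j^2+y_j^2)}$, where $Z_x$ and $Z_y$ are the Ising partition functions. For either of them, write $Z=\sum e^H$ and differentiate in the moduli at distinct sites:

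$$
\partial_i\partial_j\log Z=\mathrm E[\partial_i\partial_jH]+\operatorname{cov}(\partial_iH,\partial_jH)\ge0.
$$

Multiplying all the $|y_j|$ by $\varsigma$ preserves this sign. Writing $\zeta=(\xi,\eta)$, we also have $\partial_\xi\partial_\eta\ell(\xi^2+\eta^2)=4\xi\eta\ell''\ge0$. The law is therefore MTP$_2$. The claims follow from the law of total covariance, and they pass to the limit $L\to\infty$. ∎

**Lemma A2.** *Under $\pi$, two continuous, increasing, nonconstant, square-integrable functions of $\zeta$ have positive covariance.*

*Proof.* The preceding argument still applies if the factor $n(\mathbf z_0)$ is deleted. Thus the density of $\zeta=(\xi,\eta)$ is a log-supermodular function multiplied by $e^{\ell(\xi^2+\eta^2)}$, and this last factor is strictly log-supermodular. The conditional laws of $\eta$ given $\xi$ therefore have strictly increasing likelihood ratios.

For increasing $\phi$ and $\xi<\xi'$,

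$$
\mathrm E[\phi(\xi',\eta)\mid\xi']\ge\mathrm E[\phi(\xi,\eta)\mid\xi']\ge\mathrm E[\phi(\xi,\eta)\mid\xi].
$$

Equality throughout forces $\phi(\xi,\cdot)$ and $\phi(\xi',\cdot)$ to be the same constant. So, for nonconstant continuous $\phi$, the mean $\mathrm E[\phi\mid\xi]$ is increasing and not almost surely constant.

Two increasing functions of one variable have nonnegative covariance, which is positive if neither is almost surely constant. Apply this first conditionally on $\xi$, and then to the two conditional means. ∎

For even $f$, write $f^\circ=\mathrm E_\pi[f\mid\zeta]$. This is the average of $f(x,y)$ and $f(-x,y)$ with weights proportional to $\psi^2$.

**Lemma A3.** *The function $u=\Pi x$ is nonzero, and $\varsigma\langle u,q\rangle_\pi>0$.*

*Proof.* The first Griffiths inequality gives $\mathrm E[\operatorname{sgn}x_0\mid\zeta_0]\ge0$, so $\psi$ is polarised. The equation $S\psi=\psi$ can be written as

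$$
\psi(\mathbf z)=S(\mathbf z,0)\chi(\mathbf z),\qquad
\chi(\mathbf z)=\int e^{J\mathbf z\cdot\mathbf z'-a|\mathbf z'|^2+hx'/2}\sqrt{\frac{n(\mathbf z')}{n(0)}}\,\psi(\mathbf z')\,d\mathbf z'.
$$

Since $h>0$, both $\chi$ and $\psi$ are strictly polarised.

Take any $f\in\mathcal I$ with $v=\Pi f\ne0$; one exists by density. Apply Lemma A1 to $f(\mathbf z_{-N})$ and $\operatorname{sgn}x_0$, and use Eq. (12). It follows that $v^\circ$ is increasing and that $v$ is polarised.

We claim that $v^\circ$ is not constant. Otherwise $v^\circ=\pi(v)=0$. Then $v\psi^2$ changes sign under $x\mapsto-x$, so $v(0)=0$, and polarisation gives $v\ge0$ for $x>0$. But then

$$
\mu_e\psi(0)v(0)=\int\frac{v\psi^2}{\chi}
=\int_{x>0}v\psi^2\Big(\frac1{\chi(x,y)}-\frac1{\chi(-x,y)}\Big)<0,
$$

which is a contradiction.

The increasing function $x^\circ$ is zero at $x=0$ and positive elsewhere, because $\psi$ is strictly polarised. Since $v$ is polarised, Lemma A2 gives

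$$
\langle v,x\rangle_\pi\ge\operatorname{cov}(v^\circ,x^\circ)>0.
$$

Hence $u=\Pi x\ne0$. Taking $f=x$ above shows that $u^\circ$ is increasing and nonconstant.

Finally, apply Lemma A1 to $x_{-N}$ and $\varsigma y_0y_N$, which are independent given $\mathbf z_0$. By Eq. (12), $\varsigma q^\circ$ is increasing and $\operatorname{cov}(u,\varsigma q\mid\zeta)\ge0$. The function $q^\circ$ is nonconstant, so Lemma A2 gives

$$
\varsigma\langle u,q\rangle_\pi\ge\operatorname{cov}(u^\circ,\varsigma q^\circ)>0.\qquad∎
$$

**Proof of Theorem 1.** In the finite chain with arbitrary fields $h_j$, rotate all spins in the integral for $\mathrm E[y_N]$ and differentiate in the angle. This gives the Ward identity

$$
\mathrm E[x_N]=\sum_jh_j\,\mathrm E[y_jy_N].
$$

Differentiating in $h_0$ gives

$$
\operatorname{cov}(x_0,x_N)-\mathrm E[y_0y_N]=\sum_jh_j\operatorname{cov}(x_0,y_jy_N). \tag{13}
$$

After multiplication by $\varsigma$, every term on the right is nonnegative by Lemma A1. Keep only those with $N/3\le j\le2N/3$ and let $L\to\infty$. In the stationary chain,

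$$
\operatorname{cov}(x_0,y_jy_N)=\big\langle P^jx-\pi(x),\,yP^{N-j}y\big\rangle_\pi .
$$

Equation (12) therefore yields, as $N\to\infty$,

$$
\varsigma\Big[\big(\|u\|_\pi^2+o(1)\big)\mu_e^N-\big(\pi(q)+o(1)\big)\mu_o^N\Big]
\ge h\big(\varsigma\langle u,q\rangle_\pi+o(1)\big)\sum_{N/3\le j\le2N/3}\mu_e^j\mu_o^{N-j}.
$$

The constants $\|u\|_\pi^2$, $\pi(q)$ and $\varsigma\langle u,q\rangle_\pi$ are positive. The left side is thus positive for large $N$, so $\varsigma(\mu_e-\mu_o)\ge0$. If $\mu_e=\mu_o$, the left side is $O(\mu_e^N)$ while the right side is at least a positive multiple of $N\mu_e^N$. Hence the inequality is strict. ∎

### A.2 Full learning equation

**Proof of Theorem 2.** On odd functions, $K_{k_2}=K$.

(a) The span of the two leading even eigenfunctions of $K$ contains a nonzero $w$ with $\bar w=0$. Its Rayleigh quotient for $K_{k_2}$ is at least $\lambda_e$, which exceeds $\lambda_o$.

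(b) On even functions, $A=K-\lambda_o$ is invertible and has exactly one positive eigenvalue, since $\lambda_e<\lambda_o<\lambda_1$. We must decide when $\langle w,Aw\rangle+k_2\bar w^2$ is negative definite. This requires $k_2<0$. For real $t$ and $w'=w+tA^{-1}1$, expansion gives

$$
\langle w,Aw\rangle+k_2\bar w^2+\frac{(t-k_2\bar w)^2}{|k_2|}
=\langle w',Aw'\rangle-\Big(D+\frac1{k_2}\Big)t^2.
$$

Count the nonnegative directions of this form in $(w,t)$. The left side has exactly one if and only if the required form is negative definite. The right side has exactly one if and only if $D+1/k_2>0$.

(c) For a unit vector $w$ with $\bar w=0$, Taylor expansion of $g$ gives, uniformly in $w$ and in the norm of $L^2(\mathbb R^2)$,

$$
Bw=-\sqrt{\tau n}\;\mathbf m\cdot\nabla g(\cdot-\mathbf p)+O(\tau),\qquad
\mathbf m=\tau^{-1/2}\int(\mathbf x-\mathbf p)\rho w,\qquad|\mathbf m|\le1.
$$

Put $I_x=\int n\,(\partial_xg(\cdot-\mathbf p))^2$, and define $I_y$ similarly. If $w$ is even, then $\langle w,Kw\rangle\le\tau I_x+o(\tau)$. The odd function $y/\sqrt\tau$ gives $\lambda_o\ge\tau I_y+o(\tau)$.

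In polar coordinates about $\mathbf p$,

$$
I_x-I_y=\iint g'(r)^2\,n\cos2\theta\;d\theta\,r\,dr.
$$

On each circle, $n$ is a strictly concave function of $\cos\theta$, so this integral is negative by Eq. (14) below. For small $\tau$, therefore, $A$ is negative definite on even functions of mean zero.

The function $e=A^{-1}1$ is $A$-orthogonal to that subspace, and $\langle e,Ae\rangle=\bar e=D$. If $D=0$, then $e$ is a nonzero null vector in the subspace. If $D<0$, then $A$ is negative definite on all even functions. Both are impossible. ∎

## B Convexity along circles centred on the meridian

For even $f$, its restriction to the circle with centre $(c,0)$ and radius $r>0$ is described by

$$
f_{c,r}(u)=f\big(c+ru,\;r\sqrt{1-u^2}\big),\qquad-1\le u\le1.
$$

If $\phi$ is continuous and convex on $[-1,1]$, then $\Phi(u)=\phi(u)+\phi(-u)$ is nondecreasing in $|u|$. Consequently

$$
a_2(\phi):=\int_0^\pi\phi(\cos\theta)\cos2\theta\,d\theta
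=\int_0^{\pi/4}\big[\Phi(\cos\theta)-\Phi(\sin\theta)\big]\cos2\theta\,d\theta\ge0. \tag{14}
$$

Equality forces $\Phi(1)=\Phi(0)$, and hence forces $\phi$ to be affine.

**Lemma B1.** *Let $f$ be continuous, even and of at most exponential growth. Fix $c$, and suppose that $f_{c,r}$ is convex for every $r$. Then every $(Gf)_{c,r}$ is convex. It is strictly convex unless $f_{c,r'}$ is affine for every $r'$.*

*Proof.* For $\kappa>0$, define

$$
(V_\kappa\phi)(\cos\theta)=\int_0^{2\pi}e^{\kappa\cos(\theta-\theta')}\phi(\cos\theta')\,d\theta'.
$$

Polar coordinates about $(c,0)$ give

$$
(Gf)_{c,r}=\frac1{2\pi s}\int_0^\infty e^{-(r^2+r'^2)/2s}\;V_{rr'/s}f_{c,r'}\;r'dr'. \tag{15}
$$

The Chebyshev polynomial of degree $m$ is an eigenfunction of $V_\kappa$ with eigenvalue $2\pi I_m(\kappa)$, where $I_m$ is the modified Bessel function. For $m\ge2$, its second derivative is a multiple of the Gegenbauer polynomial $C^{(2)}_{m-2}$, which is a zonal harmonic on the sphere $S^5$.

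By the Funk–Hecke formula, the kernel $e^{\kappa\mathbf e\cdot\mathbf e'}$ multiplies harmonics of degree $m-2$ on $S^5$ by $(2\pi)^3\kappa^{-2}I_m(\kappa)$. Hence, for every polynomial $\phi$ and every $\mathbf e\in S^5$,

$$
(V_\kappa\phi)''(e_1)=\frac{\kappa^2}{4\pi^2}\int_{S^5}e^{\kappa\mathbf e\cdot\mathbf e'}\phi''(e_1')\,d\mathbf e'.
$$

Two integrations by parts give

$$
\int_{S^5}\phi''(e_1)\,d\mathbf e=\frac{8\pi^2}3\int_{-1}^1\phi''(u)(1-u^2)^{3/2}du=8\pi^2a_2(\phi).
$$

For a convex polynomial, it follows that $V_\kappa\phi-\kappa^2e^{-\kappa}a_2(\phi)u^2$ is convex. Bernstein polynomials preserve convexity and converge uniformly, so the same holds for every continuous convex $\phi$. Equations (14) and (15) now give both claims. ∎

Let $\mathcal R$ consist of the bounded, continuous, nonnegative, even functions for which every $f_{c,r}$ is log-convex. It contains $\rho$. It contains $n$ when $\ell$ is convex, because

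$$
\log n_{c,r}(u)=\ell(c^2+r^2+2cru). \tag{16}
$$

**Lemma B2.** *The class $\mathcal R$ is closed under sums, products, exponentiation, uniform limits and $G$.*

*Proof.* The first four are standard properties of log-convex functions. For the last we use the criterion of Montel (1928): $\phi$ is log-convex if and only if $e^{\beta u}\phi(u)$ is convex for every real $\beta$. Completing the square gives

$$
e^{\beta x}\,Gf(x,y)=e^{s\beta^2/2}\,G\big(e^{\beta x}f\big)(x-s\beta,\,y). \tag{17}
$$

If $f\in\mathcal R$, then $e^{\beta x}f$ is convex along all circles centred on the meridian. By Lemma B1 and Eq. (17), so is $e^{\beta x}Gf$. Since $\beta$ is arbitrary, $Gf\in\mathcal R$. ∎

**Lemma B3.** *Let $n$ be bounded. Let $\mathcal A$ be a uniformly closed convex cone of bounded continuous functions that contains $1$ and is preserved by $K$ and by exponentiation. Then $\mathcal A$ contains all learned excitatory weights.*

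*Proof.* In case (E1), let $\lambda$ be the leading eigenvalue. The functions $\lambda^{-N}K_{k_2}^N1$ lie in $\mathcal A$ and converge in $L^2(\rho)$ to a positive multiple of $w$. Since $Q$ is bounded, one more application of the operator makes the convergence uniform.

In case (E2), $w(t)=e^{C(t)+U(t)}$, where $C(t)$ is constant in space and

$$
U(t)=\int_0^te^{-k_3(t-t')}Kw(t')\,dt'=\int_0^te^{-k_3(t-t')+C(t')}Ke^{U(t')}\,dt'. \tag{18}
$$

Regard $C$ as given. Picard iteration for $U$, on successive short intervals, stays in $\mathcal A$. Thus $U(t)$ and $w(t)$ lie in $\mathcal A$. ∎

## C Derivation of the bar tuning criterion

### C.1 Sufficiency

Let $\ell$ be convex. By Lemmas B2 and B3, the functions $w$, $W$, $GW$ and $F$ lie in $\mathcal R$. Let $f$ be $F$ or $W$.

Let $R(\alpha,c)$ be the integral of $f$ over the bar at angle $\alpha$ whose centre line passes through $(c,0)$. Circles about this point with radius $r\le b$ lie inside the bar. For $r>b$, the bar cuts out two arcs centred at angles $\alpha$ and $\alpha+\pi$, each of half-angle $\delta=\arcsin(b/r)$.

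Put $\Phi(u)=f_{c,r}(u)+f_{c,r}(-u)$. The derivative in $\alpha$ of the angular integral over these arcs is

$$
\Phi\big(\cos(\alpha+\delta)\big)-\Phi\big(\cos(\alpha-\delta)\big).
$$

For $0<\alpha<\pi/2$ this is nonpositive, because

$$
\cos^2(\alpha+\delta)-\cos^2(\alpha-\delta)=-\sin2\alpha\,\sin2\delta<0.
$$

It is negative if $f_{c,r}$ is strictly convex.

Now let $0\le\alpha<\alpha'\le\pi/2$. The centre line of a best bar at angle $\alpha'$ crosses the meridian at some point $(c,0)$. Hence

$$
T_f(\alpha')=R(\alpha',c)\le R(\alpha,c)\le T_f(\alpha).
$$

This proves that statement 1 of Theorem 3 implies statement 2. Statement 2 contains statement 3.

### C.2 Strictness

Let $\ell$ be strictly convex. It suffices to show that every $F_{c,r}$ and $W_{c,r}$ is strictly convex. We use the fact that a positive log-convex function that is affine on an interval is constant there. Lemma B3, applied to nonnegative polarised functions, shows that $w$ is polarised. Thus $W$, $GW$ and $F$ are strictly polarised.

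Suppose that $F_{c,r}$ is constant on an interval. The convex functions $\log n_{c,r}$ and $\log(GW)_{c,r}$ are then both affine there. Equation (16) forces $c=0$, so $(GW)_{0,r}$ is constant on the interval. By Lemma B1, $W$ is constant on every circle about the origin. This contradicts strict polarisation.

For $W$ in case (E2), each $Kw(t')=GF(t')$ is strictly convex along every circle centred on the meridian, by the preceding paragraph and Lemma B1. By Eq. (18), the same holds for $U(t)$, and hence for $W=\rho e^{C+U}$.

For $W$ in case (E1), we have $\lambda W=\rho\,GF+k_2\bar w\rho$. On a circle about $(c,0)$, $\rho$ is a multiple of $e^{\beta x}$ with $\beta=(p-c)/\tau$. Suppose that $W_{c,r}$ is not strictly convex. Then neither is $(e^{\beta x}GF)_{c,r}$.

By Eq. (17) and Lemma B1, $e^{\beta x}F$ is constant on all circles about $(c-s\beta,0)$. Equation (16) again forces this centre to be the origin, so $\beta=p/(s+\tau)>0$. But then $e^{\beta x}F$ is strictly polarised, which is a contradiction.

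### C.3 Necessity

Suppose that $\ell''(p^2)<0$ for some $p>0$. Take $s=\tau=\epsilon^2$ and $b=\epsilon$. Move the origin to $\mathbf p$ and measure lengths in units of $\epsilon$. Then $g$ and $\rho$ are standard Gaussians and $b=1$. Up to a constant factor, the density is $n_\epsilon(\mathbf z)=n(\mathbf p+\epsilon\mathbf z)/n(\mathbf p)$.

Compare it with

$$
\tilde n_\epsilon(\mathbf z)=\exp\big(2p\ell'\epsilon x-\tfrac12d_1x^2-\tfrac12d_2y^2\big),\qquad
d_2=-2\ell'\epsilon^2,\quad d_1=d_2-4p^2\ell''\epsilon^2,
$$

where the derivatives are taken at $p^2$. By Taylor's theorem and Eq. (2), $\epsilon^{-2}|n_\epsilon-\tilde n_\epsilon|$ tends to zero pointwise and is bounded by $C|\mathbf z|^2e^{C\epsilon^2|\mathbf z|^2}$.

With $g_{\mathbf z}=g(\cdot-\mathbf z)$, we have

$$
K=\int n_\epsilon(\mathbf z)\,g_{\mathbf z}\otimes g_{\mathbf z}\,d\mathbf z,\qquad
F(\mathbf z)=n_\epsilon(\mathbf z)\langle g_{\mathbf z},w\rangle,\qquad
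\|g_{\mathbf z}\|_{L^2(\rho)}=Ce^{-|\mathbf z|^2/6}.
$$

By dominated convergence, the operators for the two densities differ by $o(\epsilon^2)$ in norm. Both converge to the operator for uniform density, whose leading eigenvalue is simple. Their positive unit eigenfunctions therefore differ by $o(\epsilon^2)$. Their receptive fields $F$ and $\tilde F$ differ by $o(\epsilon^2)$ in $L^1$.

The field $\tilde F$ is explicit. In each coordinate, the map $f\mapsto\tilde n_\epsilon G(\rho\,Gf)$ sends a Gaussian of inverse variance $A$ to one of inverse variance

$$
d_i+\frac{1+2A}{2+3A}.
$$

It acts on the linear coefficient of the exponent by an affine map of slope $1/(2+3A)<1$. So it has a Gaussian eigenfunction, which is the leading one because it is positive.

The fixed point $A(d)$ is smooth near $d=0$, with $A(0)=1/\sqrt3$ and $A'(0)>0$. Therefore

$$
\frac{T_{\tilde F}(\pi/2)-T_{\tilde F}(0)}{\int\tilde F}
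=\operatorname{erf}\sqrt{A(d_1)/2}-\operatorname{erf}\sqrt{A(d_2)/2}
=-c_0\,p^2\ell''\epsilon^2+o(\epsilon^2),
$$

with an absolute constant $c_0>0$. The mass $\int\tilde F$ has a positive limit, so the same expansion holds for $F$. Statement 3 fails for small $\epsilon$, which completes the proof of Theorem 3. ∎

## D Grating responses and deeper networks

**Proof of Theorem 4.** Let $\varphi_{c,v}$ be the isotropic normal density with mean $(c,0)$ and variance $v>0$ in each coordinate. Let $\mathcal M$ consist of the mixtures $f=\int\varphi_{c,v}\,d\Lambda(c,v)$, with $\Lambda$ finite and positive. For such $f$,

$$
\Gamma_f(\alpha)=\Big|\int e^{-ikc\sin\alpha}\,e^{-vk^2/2}\,d\Lambda\Big|\le\Gamma_f(0). \tag{19}
$$

The class $\mathcal M$ is preserved by $G$. It is also closed in $L^1$. Indeed, the mixing measures of a convergent sequence are bounded and tight on $\mathbb R\times[0,\infty)$, because $\varphi_{c,v}$ gives vanishing mass to a fixed disc as $|c|+v\to\infty$. A weak limit of these measures represents the limit function. It has no mass at $v=0$, since the meridian has zero area.

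Let $\mathcal A$ consist of the bounded continuous $w$ with $w\mathcal M\subset\mathcal M$. This cone contains $1$ and is closed under products and uniform limits, hence under exponentiation. A product of isotropic Gaussians centred on the meridian is another such Gaussian. So $\mathcal A$ contains $n$ and every bounded continuous member of $\mathcal M$.

If $w\in\mathcal A$, then $W$, $GW$, $F$ and $Kw=GF$ lie in $\mathcal M$, and so $Kw\in\mathcal A$. Lemma B3 now shows that $W,F\in\mathcal M$ for all learned excitatory weights. Equation (19) gives the non-strict inequalities.

Equality in Eq. (19) for some $0<\alpha\le\pi/2$ confines the centres $c$ to an arithmetic progression. Since $GW$ is strictly polarised, its mixing measure has a support point $(c,v)$ with $c\ne0$. Multiplication by $e^{-a|\mathbf x|^2}$ moves this centre to $c/(1+2av)$. If $\nu$ has infinite support, a mixing measure of $F=nGW$ therefore has infinitely many centres in a bounded interval, and equality is impossible. ∎

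**Proof of Corollary 5.** The profile (11) is a positive multiple of

$$
\int_0^\infty t^{\gamma-2}e^{-t\sigma_0^2}\;e^{-t\varepsilon^2|\mathbf x|^2}\;\frac t\pi e^{-t|\mathbf x-\mathbf z|^2}\,dt,
$$

and $\int_0^\infty t^{\gamma-2}e^{-t\sigma_0^2}dt<\infty$. The projection and its transpose are thus finite positive mixtures of Gaussian convolutions composed with multiplication by centred Gaussians. They preserve $\mathcal R$, $\mathcal M$, boundedness and integrability.

The maps $W\mapsto F$ and $F\mapsto Kw$ are compositions of such operators and of multiplications by the densities. The covariance remains bounded and positive, so Lemma B3 applies. Under the respective hypotheses, $W$ and $F$ lie in $\mathcal R$ or in $\mathcal M$. Appendix C.1 and Eq. (19) give the conclusions. ∎
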